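# Interactive Graph Search with Persistent Noise: A Sharp Threshold on Bounded-Degree Hierarchies

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Interactive graph search (IGS) labels an object by asking a crowd reachability questions about a hierarchy. Existing guarantees for noisy IGS assume that a repeated question receives an independent answer. We study a fixed crowd whose answers do not change, assuming only that responses at different nodes are independent given the target. We ask how many questions bring the accuracy within a fixed tolerance of asking them all.

Suppose that all nodes share the same response laws, with Kullback–Leibler divergence $D$. Over directed acyclic graphs (DAGs) with $n$ nodes and fixed maximum out-degree $d$, the worst-case cost is polylogarithmic if and only if $D>\ln d$. Otherwise it is $n^{1-D/\ln d+o(1)}$. Height and in-degree are unrestricted. We determine the polylogarithmic exponent exactly for trees, and to within one for DAGs. The DAG results follow from a bound for each individual hierarchy that also allows known node-dependent difficulties. Finally, if errors are symmetric between "yes" and "no" and the hierarchy has enough leaves, ignorance of the common response laws costs only a constant factor for a fixed crowd size. This holds even when every worker tends to invert the truth.

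## 1 INTRODUCTION

In IGS, an object belongs to an unknown node of a concept hierarchy, and a crowd is asked whether it falls under chosen concepts [1]. Cong et al. [2] introduced a noisy version with known error rates. Linghu et al. [3] model the noise through latent worker expertise and node difficulty. They give a logarithmic query bound and identify search with little knowledge of the crowd as a central challenge.

The method of [3] sends every question to the same small pool of workers, and may ask about one node several times in a task. Its analysis counts each repetition as new evidence. A worker who has misjudged an object, however, is likely to repeat the mistake, and a deterministic language model always will. Once answers persist, confidence must come from other nodes of the hierarchy. It is then unclear whether a given crowd can search efficiently at all.

**Example 1.** In the model of [3, 4], worker $i$ is correct with probability $1/(1+e^{-\alpha_i\beta})$. The joint response of $k$ independent workers has divergence
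$$D=\sum_{i=1}^k\alpha_i\beta\tanh(\alpha_i\beta/2).$$
Take $\beta=1$ and the expertise profile $(3,-1,1,\dots,1)$ used in [3], so that $D\approx2.715+0.462(k-1)$. Consider hierarchies of out-degree at most 225, the degree of their Amazon dataset, and let $n$ grow. Our results show that three workers need about $n^{0.33}$ questions in the worst case. Seven workers need polylogarithmically many, and six do not suffice for this. On trees, seventeen is the smallest crowd that achieves $O(\log n)$. □

**Challenges.** On a complete tree, the problem resembles sequential decoding [5–9]. General hierarchies raise two further difficulties. (i) The height can be polynomial in $n$, so the search must jump, although no single answer can be made reliable. (ii) In a DAG, the target can have polynomially many ancestors whose paths merge, so the search can meet its own earlier errors again.

We make the following contributions, all for responses that are independent across nodes given the target.

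- **A bound for every hierarchy.** For known response laws, we bound the cost of reaching the target in any DAG by an explicit hypothesis-testing quantity (Theorem 1). When all nodes share the same laws, this gives the cost of reaching the target in every tree up to a factor $n^{o(1)}$ (Corollary 1).
- **A sharp threshold.** For shared laws, fixed out-degree and fixed tolerance, we prove that $D=\ln d$ is the worst-case threshold on DAGs. We find the exact polynomial exponent below it. Above it, we find the exact polylogarithmic exponent on trees and bound that of DAGs within one (Theorem 3).
- **Unknown expertise.** For shared symmetric laws and hierarchies with enough leaves, we match any algorithm that knows the crowd, up to a fixed accuracy loss, using a constant factor more questions (Theorem 4). This removes, in our model, the failure under an inverting majority reported in [3, Exp-6].

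**Roadmap.** Section 2 defines the problem. Section 3 treats individual hierarchies, Section 4 proves the threshold, and Section 5 handles unknown crowds. Sections 6–8 cover related work, limitations and conclusions.

## 2 PRELIMINARY

A hierarchy is a single-rooted DAG $H=(V,E)$ with $n\ge2$ nodes. Write $H_v$ for the nodes reachable from $v$, including $v$. The target $t$ is drawn from a known prior $p$. A node $v$ is *positive* if $t\in H_v$ and *negative* otherwise. Every descendant of a negative node is negative.

Each node has one *response* $Y_v$ in a finite set $\mathcal Y$, such as the vector of all workers' answers. A query reveals $Y_v$, and repeating it reveals nothing more. Given $t$, the responses are independent. The law of $Y_v$ is $P_v$ if $v$ is positive and $Q_v$ otherwise. Workers may be correlated within a response. We assume that these laws have full support and that
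$$\sum_y\sqrt{P_v(y)Q_v(y)}\le B<1\qquad\text{for all }v.$$
By the Bhattacharyya bound, a likelihood comparison of two hypotheses that disagree on $j$ observed nodes errs with probability at most $B^j$. The laws are known until Section 5.

The crowd is *homogeneous* if $(P_v,Q_v)=(P,Q)$ for all $v$. This covers a common difficulty, and also hidden difficulties drawn independently from one distribution. In this case put $X_v=\ln(P(Y_v)/Q(Y_v))$ and
$$D=\mathbb E_PX,\qquad \phi(\gamma)=\sum_yP(y)^\gamma Q(y)^{1-\gamma},\qquad D_\gamma=\frac{-\ln\phi(\gamma)}{1-\gamma}.$$
The Rényi divergence $D_\gamma$ increases strictly and continuously from $0$ to $D$ on $0<\gamma<1$. We often use
$$\mathbb E_Qe^{\gamma X}=\mathbb E_Pe^{-(1-\gamma)X}=\phi(\gamma)<1.\tag{1}$$

Even all $n$ responses may not determine the target. Our benchmark is therefore $\mathrm{Acc}(H,p)$, the accuracy of the maximum a posteriori (MAP) label computed from all responses. No algorithm exceeds it.

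**Definition 1 (Search Costs).** Let $0<\delta<1/2$.

- The *labeling cost* $N(H,\delta)$ is the least $N$ such that, for every prior $p$, some algorithm with at most $N$ queries has accuracy at least $\mathrm{Acc}(H,p)-\delta$.
- The *reaching cost* $R(H,\delta)$ is the least $R$ such that some algorithm with at most $R$ queries will query $t$ with probability at least $1-\delta$, for every $t$.

Algorithms may be randomized and may query any node. The next lemma reduces labeling to reaching. It adapts the knockout tournament of Feige et al. [10].

**Lemma 1.** For fixed $B$ and $\delta<1/4$, we have $N(H,2\delta)=O(R(H,\delta)\log(1/\delta))$.

*Proof.* Run a reaching algorithm with $R=R(H,\delta)$ queries. Then hold a knockout tournament among the queried nodes. Let $k_j$ be the least integer with $B^{k_j}\le\delta2^{-j}$. For a match between $s$ and $s'$ in round $j$, let $\Delta$ be the set of nodes that reach exactly one of them.

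If $\Delta$ has at least $k_j$ unqueried nodes, query $k_j$ of them. Advance the candidate with the larger likelihood on these new responses. Otherwise, query the rest of $\Delta$. This determines which candidate has the larger posterior given all $n$ responses. Advance it, breaking ties by the fixed order used for the MAP label.

Given $t$ and the history, unqueried responses keep their original laws. So $t$ loses a match of the first kind with probability at most $\sum_j\delta2^{-j}=\delta$. If $t$ is the MAP label, it wins every match of the second kind. The accuracy is thus at least $\mathrm{Acc}(H,p)-2\delta$. Round $j$ has at most $2R/2^j$ matches, and $\sum_j2^{1-j}Rk_j=O(R\log(1/\delta))$. □

## 3 SEARCH ON ARBITRARY HIERARCHIES

### 3.1 Probing Strategy

For a sequence $\pi$ of distinct nodes, consider randomized tests on its responses. Require a test to accept with probability at least $1-\epsilon$ when all of $\pi$ is positive. Let $f_\pi(\epsilon)$ be the least possible acceptance probability when all of $\pi$ is negative. For the empty sequence, $f_\pi(\epsilon)=1-\epsilon$.

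**Definition 2 (Ambiguity).** Let $V_j(v)$ be the set of endpoints of $j$-edge paths from $v$. Define
$$g_j(\epsilon)=\max_v\sum_{u\in V_j(v)}\max_\pi f_\pi(\epsilon),\qquad G(H,\epsilon)=\max_{j\ge1}g_j(\epsilon).$$
Here $\pi$ ranges over the interiors of the $j$-edge paths from $v$ to $u$, with both endpoints excluded.

Thus $G$ measures how many wrong branches survive a test that rarely rejects the right one. Each endpoint is counted once, however many paths lead to it.

Our strategy decides whether a node is positive by looking below it. A negative node has only negative descendants. A positive node either starts a long positive path or is close to the target, and in the latter case we reach the target.

Fix an integer $L\ge2$ and put
$$m=\lfloor\log_2n\rfloor+1,\qquad\epsilon=\frac{\delta}{3mL^2}.\tag{2}$$
For each nonempty $\pi$, fix an optimal test and its independent random coin. Say that $\pi$ *passes* if this test accepts. Let $T_v$ be the depth-first search tree of $H_v$ from $v$, under a fixed order of children. It is computed without queries.

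> **Algorithm 1: Reaching the target in a DAG**
>
> **Probe($v$).** Traverse $T_v$ in preorder. At a node $v_i$ with tree path $v=v_0,\dots,v_i$:
> 1. Query $v_i$.
> 2. If $i=L$, return $v_1$.
> 3. If some $(v_{i'},\dots,v_i)$ with $1\le i'\le i$ fails, skip the tree descendants of $v_i$.
>
> If the traversal ends, return $\bot$.
>
> **Main loop.** Start with $\mathcal C=V$. Repeat until $\mathcal C$ is empty or the budget is spent:
> 1. Call $u$ *large* if $|H_u\cap\mathcal C|>|\mathcal C|/2$. By a fixed rule, choose a large node $v$ with no large child.
> 2. If Probe($v$) returns $\bot$, set $\mathcal C\leftarrow\mathcal C\setminus H_v$. If it returns $c$, set $\mathcal C\leftarrow\mathcal C\cap H_c$.

The node $v$ exists because the root is large and $H$ is acyclic.

### 3.2 Theoretical Guarantees

We use a standard property of depth-first search, which also underlies [1].

**Lemma 2.** Let $v$ be positive. Every node that precedes $t$ in the preorder of $T_v$ and is not on the tree path to $t$ is negative.

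*Proof.* Such a node is finished before $t$ is discovered. In a DAG, everything reachable from a finished node has been discovered. □

For lower bounds we use a change of measure, in the style of the meta-converse of channel coding [11].

**Lemma 3.** Let $H$ be a tree, and fix $v$, $j\ge1$ and an algorithm with at most $N$ queries. For $u\in V_j(v)$, let $\pi_u$ be the interior of the path from $v$ to $u$. There are $[0,1]$-valued functions $\tau_u$ of the responses on $\pi_u$ such that:

(a) for every target in $H_u$, the conditional probability of querying a node of $H_u$, given these responses, is $\tau_u$;

(b) $\sum_u\mathbb E_Q\tau_u\le N$, where $\mathbb E_Q$ treats $\pi_u$ as negative.

*Proof.* Define $\tau_u$ as that conditional probability when the target is $v$. Moving the target into $H_u$ changes response laws only on $\pi_u\cup H_u$. Whether the algorithm ever enters $H_u$ does not depend on the responses inside it. This proves (a). The sets $H_u$ are disjoint, so a run enters at most $N$ of them. Taking expectations under target $v$ proves (b). □

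**Theorem 1 (Query Complexity).** Let $H$ be any DAG. If $L\ge2$ and the parameters in (2) satisfy $g_L(\epsilon)\le\delta/(3m)$, then
$$R(H,\delta)\le6\,G(H,\epsilon)/\epsilon.$$
For fixed $B$, some $L=O(\log(n/\delta))$ always satisfies this condition. If $H$ is a tree, then also $R(H,\delta)\ge G(H,\delta)$.

*Proof.* Fix $t$ and write $G=G(H,\epsilon)$. Note that $G\ge1-\epsilon\ge1/2$.

*The ideal run.* Run the main loop with ideal probe answers. A negative $v$ returns $\bot$. A positive $v\ne t$ returns its child on the path to $t$ in $T_v$. Stop when $v=t$. Every earlier round keeps $t$ in $\mathcal C$ and at least halves $|\mathcal C|$, so there are at most $m$ probes. Their starting nodes depend on $t$ but not on the responses. We analyze only these probes, so overlaps between probes cause no selection bias.

For a positive starting node $v$, let $v_0,\dots,v_r=t$ be its tree path, and call $v_0,\dots,v_{\min(r,L)}$ the *spine*. For a negative $v$, the spine is $v$ alone.

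*Errors.* Consider two bad events for each ideal probe.

1. The node $v$ is positive and some contiguous piece of its spine fails. This has probability at most $L^2\epsilon=\delta/(3m)$, counting only pieces that omit $v_0$.
2. Some tree path $v,u_1,\dots,u_L$ has $u_1$ negative and $(u_1,\dots,u_{L-1})$ passing. Distinct tree paths have distinct endpoints in $V_L(v)$, so this has probability at most $g_L(\epsilon)\le\delta/(3m)$.

Suppose neither occurs. If $v$ is negative, the probe returns $\bot$. If $v$ is positive, the spine is never skipped, so the traversal arrives at its last node unless it returns earlier. By Lemma 2, all nodes visited off the spine up to that point are negative. The absence of event 2 then forces any returned child to be $v_1$. Hence the probe either queries $t$ or gives its ideal answer.

With probability at least $1-2\delta/3$, no ideal probe has a bad event. By induction, the actual run then follows the ideal run until it queries $t$.

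*Cost.* For an ideal probe, let $F$ count the spine nodes and all nodes $u$ of depth at most $L$ with both of the following properties:

- The tree path to $u$ leaves the spine at some $v_i$ through a negative child.
- The interior of the path from $v_i$ to $u$ is empty or passes.

Without bad events, $F$ bounds the probe's queries until it returns or queries $t$. There are at most $L$ choices of $v_i$ and $L$ choices of the distance $j$ from $v_i$ to $u$. Each pair contributes at most $2g_j(\epsilon)$ in expectation, where the factor 2 covers the untested empty interior. Therefore
$$\mathbb EF\le L+1+2L^2G\le6L^2G.$$
The sum over the ideal probes has mean at most $6mL^2G=2\delta G/\epsilon$. By Markov's inequality, it exceeds $6G/\epsilon$ with probability at most $\delta/3$. This proves the upper bound.

*Choice of $L$.* Likelihood comparison on $L-1$ nodes has both error probabilities at most $B^{L-1}$. So it suffices to have $nB^{L-1}\le\epsilon$, which holds for some $L=O(\log(n/\delta))$.

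*Trees.* Apply Lemma 3 to a reaching algorithm. By (a) with target $u$, the test $\tau_u$ accepts a positive $\pi_u$ with probability at least $1-\delta$. Thus $\mathbb E_Q\tau_u\ge f_{\pi_u}(\delta)$, and (b) gives $R(H,\delta)\ge G(H,\delta)$. □

For a homogeneous crowd, only the growth of the hierarchy enters these bounds. Put
$$W_j=\max_v|V_j(v)|,\qquad\Gamma(H)=\max_{j\ge0}W_je^{-jD}.$$

**Corollary 1.** Fix a homogeneous crowd and $\delta$.

(a) Every DAG has $R(H,\delta)\le\Gamma(H)\,e^{O(\sqrt{\ln n\ln\ln n})}$.

(b) Every tree has $R(H,\delta)\ge\Gamma(H)\,e^{-O(\sqrt{\ln n})}$.

(c) Fix $M,\lambda\ge1$ and $\gamma$ with $D_\gamma>\ln\lambda$. Every DAG with $W_j\le M\lambda^j$ for all $j$ has
$$R(H,\delta)=O\big((\ln n\,(\ln\ln n)^2)^{1/(1-\gamma)}\big).$$

*Proof.* Write $f_j$ for $f_\pi$ when $|\pi|=j$, so that $g_{j+1}=W_{j+1}f_j$. Let $\Sigma_j$ be the sum of $X$ over $\pi$.

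(a) Theorem 1 permits $\ln(1/\epsilon)=O(\ln\ln n)$. Accept when $\Sigma_j\ge x$, where $x=jD-c\sqrt{j\ln(1/\epsilon)}$. Hoeffding's inequality makes this test admissible for a suitable constant $c$. Since $\mathbb E_Qe^{\Sigma_j}=1$, we get $f_j(\epsilon)\le e^{-x}$. For $j\le(2/D)\ln n$, this bounds $g_{j+1}$ as claimed. For larger $j$ and large $n$, it gives $g_{j+1}\le ne^{-jD/2}\le1$.

(b) Let $j$ attain $\Gamma(H)$. The case $j=0$ is trivial. Otherwise $j\le(\ln n)/D$, since $\Gamma(H)\ge1$. For every $x$, a change of measure gives
$$f_{j-1}(\delta)\ge e^{-x}\big(\Pr\nolimits_P[\Sigma_{j-1}\le x]-\delta\big).$$
By Chebyshev's inequality, the probability is at least $3/4$ for some $x=jD+O(\sqrt j)$. Now apply Theorem 1.

(c) Accept when $\Sigma_j\ge jD_\gamma-\ln(1/\epsilon)/(1-\gamma)$. By (1) and Markov's inequality, a positive sequence is rejected with probability at most $\epsilon$. Likewise, a negative one is accepted with probability at most $\epsilon^{-\gamma/(1-\gamma)}e^{-jD_\gamma}$. Hence
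$$g_{j+1}(\epsilon)\le M\lambda\,\epsilon^{-\gamma/(1-\gamma)}e^{-j(D_\gamma-\ln\lambda)}.$$
Theorem 1 therefore applies with some $L=O(\ln\ln n)$ and gives $R(H,\delta)=O(\epsilon^{-1/(1-\gamma)})$. □

**Example 2.** A product of a fixed number of chains can have exponentially many paths, but $W_j$ grows polynomially. Part (c) applies with $\lambda$ arbitrarily close to 1. Every fixed homogeneous crowd therefore searches such hierarchies with $(\ln n)^{1+o(1)}$ queries. □

## 4 THE SHARP THRESHOLD

In this section we fix a homogeneous crowd, a tolerance $\delta$ and an out-degree bound $d\ge2$. Constants may depend on all three. Let $\xi_v=X_v-\ln d$, the Fano metric of sequential decoding [5].

### 4.1 A Faster Strategy for Trees

We partition an arbitrary tree into blocks of constant size, arranged in an auxiliary tree of logarithmic depth. We then run the stack algorithm [6] on the auxiliary tree.

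Fix $\gamma\in[1/2,1)$ with $D_\gamma>\ln d$, and put $\theta=1-\gamma$. By (1),
$$d\,\mathbb E_Qe^{\gamma\xi}=\mathbb E_Pe^{-\theta\xi}=\kappa,\qquad\text{where }\kappa=d^\theta\phi(\gamma)<1.$$
Let $\omega=\max\{\kappa,\phi(\gamma),\phi(\theta)\}<1$. Choose a constant $K$ with $(4Kd+2)\omega^K\le1/2$.

Take the heavy-path decomposition [12]: at each internal node, one child with a largest subtree is heavy and the others are light. A *segment* is a nonempty subpath $u_1,\dots,u_s$ of a heavy path. Its *region* consists of these nodes and the subtrees of their light children.

Choose $i^*$ so that the parts of the region attached before and after $u_{i^*}$ each contain at most half of it. *Mark* $u_i$ if $i\le K$, $i>s-K$ or $|i-i^*|<K$. The *block* of the segment contains the marked nodes and the top $K$ levels of $H_c$, for each light child $c$ of a marked node. The segment has two kinds of children, each with a score $Z$ computed from this block.

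- **Inner children** are the at most two maximal unmarked subpaths. Each has $K$ marked nodes directly above it and $K$ directly below. Its score is $Z=\min\{\sum_{\rm above}X,\,-\sum_{\rm below}X\}$.
- **Outer children** correspond to the nodes $a$ at distance $K$ below such a light child $c$. The child segment runs from $a$ to the end of its heavy path, so its region is $H_a$. Its score is the sum of $\xi$ over the $K$ nodes from $c$ to the parent of $a$. There are at most $4Kd^{K+1}$ outer children.

Start from the heavy path of the root. Each region is the disjoint union of its block and its children's regions, so the blocks partition $V$. An inner step at least halves the region. An outer step crosses a light edge, and a root path has at most $\log_2n$ light edges. The auxiliary tree thus has depth at most $2\log_2n$.

Call a segment *right* if its region contains $t$, and *wrong* otherwise.

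**Lemma 4.** The children $\tau$ of a wrong segment satisfy $\sum_\tau\mathbb Ee^{\gamma Z_\tau}\le1/2$. Every right segment $\tau$ other than the root satisfies $\mathbb Ee^{-\theta Z_\tau}\le1/2$.

*Proof.* In a wrong segment, all light subtrees are negative, and the $u_i$ are either all positive or all negative. Each outer child contributes $(\kappa/d)^K$. If the $u_i$ are negative, an inner child contributes at most $\phi(\gamma)^K$, using the nodes above it. If they are positive, it contributes at most $\phi(\theta)^K$, using the nodes below it. The total is at most $(4Kd+2)\omega^K\le1/2$.

For a right outer child, the scored nodes are positive, so the expectation is $\kappa^K$. For a right inner child, the nodes above are positive and those below are negative. Its expectation is at most $\phi(\gamma)^K+\phi(\theta)^K\le1/2$. □

> **Algorithm 2: Reaching the target in a tree**
>
> Let $S(\tau)$ be the sum of the scores on the auxiliary path to $\tau$. Put the root segment in a queue. Until the queue or the budget is exhausted, *expand* the queued segment with the largest $S$: remove it, query its block, and insert its children.

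**Theorem 2.** If $\gamma\in[1/2,1)$ and $D_\gamma>\ln d$, then every tree of out-degree at most $d$ has $R(H,\delta)=O((\ln n)^{\gamma/(1-\gamma)})$.

*Proof.* Let $\sigma_0,\dots,\sigma_r$ be the right segments, so $t$ lies in the block of $\sigma_r$. For $i<r$, let $M_i$ count the wrong segments expanded before $\sigma_r$ whose last right ancestor is $\sigma_i$.

When such a segment $\tau$ is expanded, some $\sigma_j$ with $j>i$ is in the queue, so $S(\tau)\ge S(\sigma_j)$. Let $\tau'$ be the child of $\sigma_i$ on the path to $\tau$. Scores are bounded, so $|S(\tau')-S(\sigma_{i+1})|=O(1)$. It follows that $M_i=O(U_iJ_i)$, where
$$U_i=\sum_\tau e^{\gamma(S(\tau)-S(\tau'))},\qquad J_i=\max_{j>i}e^{-\gamma(S(\sigma_j)-S(\sigma_{i+1}))}.$$
The sum runs over all wrong segments with last right ancestor $\sigma_i$.

The variable $U_i$ depends only on the regions of the wrong children of $\sigma_i$, and $J_i$ only on the region of $\sigma_{i+1}$. So they are independent. Scores along an auxiliary path are also independent, since they come from distinct blocks. Put $\rho=\theta/\gamma\le1$. Lemma 4 gives
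$$\mathbb EU_i\le2(4Kd^{K+1}+2),\qquad\mathbb EJ_i^\rho\le\sum_{j>i}2^{-(j-i-1)}\le2.$$
By Jensen's inequality, $\mathbb EM_i^\rho=O(1)$. Subadditivity of $x^\rho$ then gives $\mathbb E(\sum_iM_i)^\rho=O(r)$. By Markov's inequality, $\sum_iM_i=O(r^{1/\rho})$ with probability at least $1-\delta$. Blocks have constant size and $r\le2\log_2n$, which proves the bound. □

### 4.2 The Phase Diagram

Let $N_{\rm tree}(n)\le N_{\rm dag}(n)$ be the maxima of $N(H,\delta)$ over trees and DAGs, respectively, with at most $n$ nodes and out-degree at most $d$.

**Theorem 3 (Sharp Threshold).** Fix $d\ge2$, $0<\delta<1/2$ and a homogeneous crowd.

(a) If $D\le\ln d$, there are constants $c,C>0$ such that, for large $n$,
$$n^{1-D/\ln d}e^{c\sqrt{\ln n}}\le N_{\rm tree}(n)\le N_{\rm dag}(n)\le n^{1-D/\ln d}e^{C\sqrt{\ln n\ln\ln n}}.$$

(b) If $D>\ln d$, let $\gamma^*$ solve $D_{\gamma^*}=\ln d$ and put $a=\gamma^*/(1-\gamma^*)$. Then
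$$N_{\rm tree}(n)=(\ln n)^{\max\{1,a\}+o(1)},\qquad N_{\rm dag}(n)\le(\ln n)^{1+a+o(1)}.$$
If $a<1$, then $N_{\rm tree}(n)=\Theta(\ln n)$.

In particular, $N_{\rm dag}(n)$ is polylogarithmic if and only if $D>\ln d$.

*Proof. Upper bounds.* By Lemma 1 it suffices to bound reaching costs. For (a), put $s=D/\ln d\le1$. Then $W_j\le\min\{n,d^j\}\le n^{1-s}e^{jD}$, so $\Gamma(H)\le n^{1-s}$. Apply Corollary 1(a).

For (b), apply Corollary 1(c) with $\lambda=d$ and let $\gamma$ decrease to $\gamma^*$. On trees, apply Theorem 2. Take $\gamma=1/2$ if $a<1$, and otherwise let $\gamma$ decrease to $\gamma^*$.

*The hard instance.* Put $\ell=\lceil\ln n/\ln(1/B)\rceil$ and $h=\lfloor\log_d(n/(\ell+2))\rfloor$. Take the complete $d$-ary tree of height $h$ and attach a path of $\ell$ new nodes below each leaf. This tree has at most $n$ nodes, and $h\ln d=\ln n-O(\ln\ln n)$.

Let $t$ be uniform on the $d^h$ path ends. Any two of them disagree on at least $2\ell$ nodes, so $\mathrm{Acc}\ge1-nB^{2\ell}=1-o(1)$. Take an algorithm with accuracy at least $\mathrm{Acc}-\delta$ and make it query its output. With $N\le N_{\rm tree}(n)+1$ queries, it queries $t$ with probability at least $1-\delta-o(1)$.

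For fixed random coins there are at most $|\mathcal Y|^N$ possible outputs. Hence $N=\Omega(\ln n)$.

A *window* consists of the ancestors of $t$ at depths $i+1,\dots,i+w$, where $i+w<h$. We claim that, for every window and every $y$,
$$\Pr\Big[t\text{ is queried and }\sum_{\rm window}\xi\le-y\Big]\le Ne^{-y}.\tag{3}$$
Condition on the ancestor $v$ at depth $i$. The ancestor $u$ at depth $i+w+1$ is uniform among $d^{w+1}$ nodes. On the event in (3), the likelihood ratio of $\pi_u$ is at most $d^we^{-y}$. By Lemma 3, the probability is at most
$$d^{-w-1}\sum_ud^we^{-y}\,\mathbb E_Q\tau_u\le Ne^{-y}.$$

*Lower bound in (a).* Take $w=h-1$ and $y=w(\ln d-D)+c_0\sqrt w$. The variance of $X$ under $P$ is positive and $\delta<1/2$. So, for small $c_0>0$, the central limit theorem shows that $\Pr[\sum\xi\le-y]$ tends to a limit larger than $\delta$. The left side of (3) is then bounded away from zero. Hence $N=\Omega(e^y)$, as required.

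*Lower bound in (b).* Let $\theta=1-\gamma^*$ and $\Lambda(s)=\ln\mathbb E_Pe^{-s\xi}$. This function is strictly convex and vanishes at $0$ and $\theta$, so $\nu=\Lambda'(\theta)>0$. Cramér's theorem gives
$$\Pr\nolimits_P[\xi_1+\dots+\xi_w\le-\nu w]=e^{-\theta\nu w+o(w)}.$$
Fix $0<\eta<1$ and take $w=\lfloor(1-\eta)\ln h/(\theta\nu)\rfloor$. There are $\lfloor(h-1)/w\rfloor$ disjoint windows. Each has sum at most $-\nu w$ with probability $h^{-1+\eta+o(1)}$, independently of the others. So some window has such a sum with probability $1-o(1)$. Summing (3) over these windows gives
$$1-\delta-o(1)\le hNe^{-\nu w}.$$
Thus $N\ge h^{(1-\eta)/\theta-1-o(1)}$. Since $\eta$ is arbitrary and $1/\theta-1=a$, the proof is complete. □

## 5 UNKNOWN EXPERTISE

Let $\mathcal Y=\{\text{yes},\text{no}\}^k$, and let $\bar y$ denote $y$ with every answer flipped. A homogeneous crowd is *symmetric* if $P(y)=Q(\bar y)$. The model of [3] has this property for any expertise values, provided the hidden difficulties are independent and identically distributed.

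Agreement among workers cannot distinguish a reliable crowd from an inverted one. The hierarchy can, because every leaf other than the target is negative. Leaves therefore serve as test questions whose answers are almost surely known.

**Theorem 4 (Unknown Crowd).** Fix a budget $N\ge1$ and put $s=\lceil2^kN/\delta^2\rceil$. Suppose $H$ has at least $s/\delta$ leaves. There is an algorithm, given only $H,p,k,N,\delta$, that makes at most $N+s$ queries and has the following guarantee. For every homogeneous symmetric crowd, its accuracy is at most $3\delta$ below that of the best $N$-query algorithm that knows the crowd.

*Proof.* Query the set $S$ of the $s$ leaves with least prior mass, so $p(S)\le\delta$. If response $y$ occurs $c_y$ times, set
$$\hat Q(y)=\frac{c_y+1}{s+2^k},\qquad\hat P(y)=\hat Q(\bar y).$$
Run the Bayes-optimal $N$-query algorithm for $(\hat P,\hat Q)$. When it first asks about a node of $S$, give it a fresh sample from $\hat Q$.

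For every $t\notin S$, the estimate is built from $s$ independent samples of $Q$. Expectations below refer to these samples. Let $\kappa=\mathrm{KL}(Q\|\hat Q)$, which equals $\mathrm{KL}(P\|\hat P)$ by symmetry. The binomial bound $\mathbb E[1/(c_y+1)]\le1/((s+1)Q(y))$ gives
$$\mathbb E\kappa\le\mathbb E\sum_y\frac{Q(y)^2}{\hat Q(y)}-1\le\frac{2^k-1}{s+1}.$$
Fix a target and an $N$-query algorithm, and replace any of the estimated response laws by the true ones. By the chain rule and Pinsker's inequality, its success probability changes by at most $\sqrt{N\kappa/2}$. The mean of this quantity is at most $\delta$.

The best algorithm for the true crowd thus loses at most $\delta$ on average under the estimated laws. Our chosen algorithm is at least as accurate under those laws. Discarding the targets in $S$ loses at most $\delta$. Returning to the actual responses outside $S$ loses at most another $\delta$. □

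Consequently, fix $k$ and $\delta$, and consider hierarchies with $n^{\Omega(1)}$ leaves. Budgets of the orders in Theorem 3(b) then suffice for a symmetric crowd without knowing which workers are reliable.

## 6 RELATED WORK

### 6.1 Interactive Graph Search

Tao et al. [1] introduced IGS and solved it with heavy paths and depth-first search. Halving a candidate set is also standard; see [13]. The noisy methods of [2, 3], like the noisy decision trees of [10], obtain independent answers on repetition. Our lower bounds concern a different oracle and do not contradict their guarantees.

### 6.2 Sequential Decoding and Planted Paths

On complete trees, our thresholds have classical counterparts. The metric $\xi$ is due to Fano [5], and the stack algorithm to Zigangirov and Jelinek [6]. The fractional-moment argument in Theorem 2 and the bad-window argument in Theorem 3 follow the theory of Pareto-distributed decoding effort [6–9]. In that language, $D$ acts as capacity and $D_{1/2}$ as the cutoff rate.

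Coughlan and Yuille [14] prove linear expected search cost for a road-tracking model on regular trees. Arias-Castro et al. [15] show that a Gaussian path in a fully observed complete binary tree becomes reliably detectable at mean $\sqrt{2\ln2}$, which is $D=\ln2$. Our contribution is to treat arbitrary shapes, heights and merging paths, and to measure cost in terms of $n$ against algorithms that may query anywhere.

### 6.3 Persistent Noise

Braverman and Mossel [16] study sorting without resampling. Boczkowski et al. [17] search trees with permanently noisy advice and find a degree-dependent noise threshold. Their queries return a direction toward the target, whereas ours concern reachability.

## 7 DISCUSSION

**The exponent on DAGs.** Above the threshold we leave a gap: the exponent lies between $\max\{1,a\}$ and $1+a$. Algorithm 1 pays to keep every probe on a route that is independent of the noise. Algorithm 2 avoids this cost through disjoint regions, which DAGs need not have. We also do not claim that Theorem 1 is tight for each individual DAG.

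**Modeling and computation.** Errors that are correlated across nodes, and workers who answer strategically, are outside our model. Our results bound the number of queries. The constants in Algorithm 2 can be large, and Theorem 4 does not bound computation.

## 8 CONCLUSION

For a homogeneous crowd with persistent answers, polylogarithmic search on all hierarchies of out-degree $d$ is possible exactly when one response has divergence greater than $\ln d$. Otherwise the worst-case cost is $n^{1-D/\ln d+o(1)}$. When errors are symmetric and leaves are plentiful, the crowd's expertise need not be known in advance.

## REFERENCES

[1] Y. Tao, Y. Li, and G. Li. Interactive graph search. SIGMOD, 2019.

[2] Q. Cong, J. Tang, K. Han, Y. Huang, L. Chen, and Y. M. Chee. Noisy interactive graph search. KDD, 2022.

[3] H. Linghu, Q. Cong, L. Feng, L. Chen, and J. Tang. Noisy interactive graph search: An uncertainty-based approach with online modeling of latent expertise and difficulty. PVLDB 19(11), 2026.

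[4] J. Whitehill, P. Ruvolo, T. Wu, J. Bergsma, and J. Movellan. Whose vote should count more: Optimal integration of labels from labelers of unknown expertise. NIPS, 2009.

[5] R. M. Fano. A heuristic discussion of probabilistic decoding. IEEE Trans. Inf. Theory, 1963.

[6] F. Jelinek. Fast sequential decoding algorithm using a stack. IBM J. Res. Dev., 1969.

[7] J. E. Savage. Sequential decoding: The computation problem. Bell Syst. Tech. J., 1966.

[8] I. M. Jacobs and E. R. Berlekamp. A lower bound to the distribution of computation for sequential decoding. IEEE Trans. Inf. Theory, 1967.

[9] E. Arıkan. An inequality on guessing and its application to sequential decoding. IEEE Trans. Inf. Theory, 1996.

[10] U. Feige, P. Raghavan, D. Peleg, and E. Upfal. Computing with noisy information. SIAM J. Comput., 1994.

[11] Y. Polyanskiy, H. V. Poor, and S. Verdú. Channel coding rate in the finite blocklength regime. IEEE Trans. Inf. Theory, 2010.

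[12] D. D. Sleator and R. E. Tarjan. A data structure for dynamic trees. STOC, 1981.

[13] Q. Cong, J. Tang, Y. Huang, L. Chen, and Y. M. Chee. Cost-effective algorithms for average-case interactive graph search. ICDE, 2022.

[14] J. M. Coughlan and A. L. Yuille. Bayesian A* tree search with expected O(N) node expansions: Applications to road tracking. Neural Computation, 2002.

[15] E. Arias-Castro, E. J. Candès, H. Helgason, and O. Zeitouni. Searching for a trail of evidence in a maze. Ann. Statist. 36(4), 2008.

[16] M. Braverman and E. Mossel. Noisy sorting without resampling. SODA, 2008.

[17] L. Boczkowski, U. Feige, A. Korman, and Y. Rodeh. Searching trees with permanently noisy advice: Walking and query algorithms. arXiv:1611.01403.
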